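# Local coercive formulations of the Helmholtz and vacuum Maxwell impedance problems in every smooth nontrapping geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coercive formulation of the Helmholtz equation due to Moiola and Spence needs a star-shaped geometry and $C^1$ elements. We remove both restrictions for two problems on smooth bounded domains with an impedance boundary. The first is the Helmholtz equation with smooth coefficients and sound-soft or sound-hard obstacles. The second is the Maxwell system in vacuum with perfectly conducting obstacles. If no ray is trapped then, for large $k$, there is a formulation in the usual energy space that couples only functions within a wavelength of each other, and whose continuity and coercivity constants have ratio $O(k)$. Its Galerkin method is quasi-optimal on every subspace with constant $O(k^{1/2})$, and this exponent is sharp. With a Hermitian positive-definite preconditioner, GMRES reduces the residual by a fixed factor in $O(k)$ iterations. The main step is the construction of a differential Morawetz multiplier of high order with a boundary layer of width $k^{-2/3}$. The test functions are defined through local problems, whose cost we do not analyse.

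## 1. Introduction: the goals of this paper

Testing the Helmholtz equation with a Morawetz multiplier produces a coercive variational formulation [MS]. Diwan, Moiola, and Spence [DMS] asked whether such formulations lead to fast and accurate methods. The formulation of [MS] has three limitations.

1. It applies to star-shaped domains and star-shaped sound-soft obstacles. Later variants [GM, Ma] keep a star-shapedness hypothesis. To our knowledge, it has no analogue for sound-hard obstacles or for the Maxwell equations.
2. Its conforming discretisations need $C^1$ elements.
3. For cubic elements, the mesh condition proved in [DMS] is that $hk^{7/4}$ be small, or $hk^{3/2}$ if the least-squares term is given a large weight. For the standard formulation of smooth nontrapping problems, $hk^{7/6}$ small is enough [GS].

We address three questions, the last two of which come from [DMS].

- **Q0.** Which problems have a *local* coercive formulation in the energy space, with ratio $O(k)$ between the continuity and coercivity constants?
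- **Q1.** How accurate are its Galerkin solutions?
- **Q2.** How many GMRES iterations does it need?

Each requirement in Q0 is easy to meet by itself for a nontrapping problem. Least squares is local, but has ratio of order $k^2$. The polar decomposition of the Helmholtz operator gives ratio $O(k)$, but is a global construction.

Theorem 2.3 meets both requirements for every smooth nontrapping problem in Definition 2.1. It also does so for the star-shaped Lipschitz problem of [DMS]. The proof occupies §3 and §4. It uses neither propagation of singularities nor pseudodifferential operators, and it does not assume a resolvent estimate.

For Q1, we show in §5 that the quasi-optimality constant is $O(k^{1/2})$ on every subspace. For solutions oscillating at frequency $k$, this gives the mesh condition "$hk^{(2p+1)/(2p)}$ small" with $C^0$ elements of degree $p$. For the Helmholtz equation, a mesh-dependent variant is both coercive and pollution-free. Q2 is answered in §6. Related work and the limitations of our results are discussed in §7.

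## 2. Definitions, existing theory, and the main theorem

We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of $k$, of the subspace, and of the functions being estimated.

### 2.1 The two problems

**Definition 2.1 (Problems (H) and (M)).** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary and outward normal $\nu$. Divide the connected components of $\partial\Omega$ into a reflecting part $\Gamma_R$ and a nonempty impedance part $\Gamma_I$.

**(H)** Divide the components of $\Gamma_R$ into $\Gamma_D$ and $\Gamma_N$. Let the real symmetric matrix $A>0$ and the function $n>0$ be smooth on $\overline\Omega$. The equation is $\nabla\cdot(A\nabla u)+k^2nu=-f$, with $u=0$ on $\Gamma_D$, $A\nabla u\cdot\nu=0$ on $\Gamma_N$, and $A\nabla u\cdot\nu-iku$ prescribed on $\Gamma_I$. Put
$$H=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\},\qquad \mathsf d=A^{1/2}\nabla,\qquad v_T=v|_{\partial\Omega}.$$

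**(M)** Let $d=3$, $A=I$, and $n=1$. The equation is $\operatorname{curl}\operatorname{curl}u-k^2u=f$, with $u_T=0$ on $\Gamma_R$ and $\operatorname{curl}u\times\nu-iku_T$ prescribed on $\Gamma_I$. Here $u_T$ is the tangential trace. Put
$$H=\{v\in H(\operatorname{curl};\Omega):v_T=0\text{ on }\Gamma_R,\ v_T\in L^2(\Gamma_I)\},\qquad\mathsf d=\operatorname{curl}.$$

Let $\langle u,v\rangle=\int_\Omega n\,u\cdot\bar v$. In both cases the standard formulation is $a(u,v)=\mathcal F(v)$ for all $v\in H$, where $\mathcal F$ contains the data and
$$a(u,v)=(\mathsf du,\mathsf dv)_{L^2}-k^2\langle u,v\rangle-ik(u_T,v_T)_{L^2(\Gamma_I)}.$$
We use the energy norm and the norm of the residual,
$$\|v\|_H^2=\|\mathsf dv\|_{L^2}^2+k^2\langle v,v\rangle+k\|v_T\|^2_{L^2(\Gamma_I)},\qquad \|v\|_{\rm res}=\sup_{\|z\|_H=1}|a(v,z)|.$$
For (H), the first is uniformly equivalent to the usual $H^1_k$ norm when $k\ge1$. Observe that $\|v\|_{\rm res}\le\|v\|_H$ and
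$$\|v\|_H^2=\Re\big((1+i)a(v,v)\big)+2k^2\langle v,v\rangle. \tag{2.1}$$

Let $\mathfrak p(x,\xi)=n(x)^{-1}A(x)\xi\cdot\xi-1$ and $\Sigma=\{(x,\xi):x\in\overline\Omega,\ \mathfrak p=0\}$.

**Definition 2.2 (Nontrapping).** A *ray* is a curve $(x(t),\xi(t))$ in $\Sigma$, with $x$ Lipschitz and $\xi$ right-continuous and of locally bounded variation, such that
$$\dot x=\partial_\xi\mathfrak p,\qquad d\xi=-\partial_x\mathfrak p\,dt-\nu(x)\,d\sigma .$$
Here $\sigma\ge0$ is a measure carried by $\{t:x(t)\in\Gamma_R\}$. The problem is *nontrapping* if the durations of its rays are bounded.

Rays are thus reflected by $\Gamma_R$ and end when they leave $\overline\Omega$ through $\Gamma_I$. Every ray is a generalised bicharacteristic in the sense of Melrose and Sjöstrand (Remark 3.2). Hence any smooth impedance truncation of a scattering problem that is nontrapping in the usual sense satisfies Definition 2.2.

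### 2.2 Recap of the Moiola–Spence inequality

Let **(S)** denote problem (H) with $A=I$, $n=1$, and $\Gamma_I=\partial\Omega$, where $\Omega$ is now only Lipschitz, but is star-shaped with respect to a ball centred at the origin. Put $\mathcal L=\Delta+k^2$ and $\mathcal Mw=x\cdot\nabla w-ik\beta w+\frac{d-1}2w$.

Suppose that $w\in H^1(\Omega)$ has $\Delta w\in L^2(\Omega)$ and $\partial_\nu w\in L^2(\partial\Omega)$. By [MS, Proposition 3.2 and Theorem 3.4], for a suitable $\beta$ independent of $k$,
$$\begin{aligned}&\Re(-\mathcal Lw,\mathcal Mw)_{L^2(\Omega)}+\frac{\|\mathcal Lw\|_{L^2(\Omega)}^2}{3k^2}+\Re(\partial_\nu w-ikw,\mathcal Mw)_{L^2(\partial\Omega)}\\&\qquad\gtrsim\|w\|_H^2+\|\mathcal Mw\|_{L^2(\partial\Omega)}^2\qquad(k\ge1).\end{aligned} \tag{2.2}$$

### 2.3 The main theorem

**Theorem 2.3 (Local coercive formulation).** Consider either a nontrapping problem (H) or (M), or problem (S). Given $\ell>0$, there are $k_0,c,C>0$ such that, for each $k\ge k_0$, there is a linear operator $T:H\to H$ with the following properties for all $v\in H$:

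(a) $\|Tv\|_H\le C\|v\|_H$;

(b) $\operatorname{supp}Tv$ lies within distance $\ell/k$ of $\operatorname{supp}v$;

(c) $\Re\,a(v,Tv)\ge c\,\big(k^{-1}\|v\|_H^2+\|v\|_{\rm res}^2\big)$.

The new formulation is to find $u\in H$ such that
$$b(u,v):=a(u,Tv)=\mathcal F(Tv)\qquad\text{for all }v\in H. \tag{2.3}$$
By (b), $b(u,v)=0$ when the supports of $u$ and $v$ are more than $\ell/k$ apart.

By (a) and (c), $\|v\|_H\lesssim k\|v\|_{\rm res}$. Since also $a(u,v)=a(\bar v,\bar u)$, the standard problem is well posed. Its solution is the unique solution of (2.3).

**Remark 2.4 (A condition on the rays is needed).** The bound $\|v\|_H\lesssim k\|v\|_{\rm res}$ is the nontrapping resolvent estimate. For (H), Gaussian beams show that it fails if there are arbitrarily long rays that avoid $\Gamma_I$ and meet $\Gamma_R$ only transversally [Ra]. In that case no $T$ satisfies (a) and (c), whether local or not.

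## 3. A Morawetz inequality for nontrapping problems

### 3.1 Statement and notation

Put $\hbar=1/k$ and
$$Pw=-\hbar^2n^{-1}\nabla\cdot(A\nabla w)-w.$$
For (M), scalar operators act on each Cartesian component. Let $\|w\|_j$ be the $H^j(\Omega)$ norm with each derivative multiplied by $\hbar$, and with $\|w\|_0^2=\langle w,w\rangle$. Let $|w|_j$ be the analogous norm on the part of the boundary under discussion. The trace inequality reads $\hbar|w|_j^2\lesssim\|w\|_{j+1}^2$.

Call $w\in C^\infty(\overline\Omega)$ *admissible* if it satisfies the boundary conditions on $\Gamma_R$ and, for (M), $\operatorname{div}w=0$. Its residual on $\Gamma_I$ is
$$g=\hbar A\nabla w\cdot\nu-iw\quad\text{for (H)},\qquad g=\hbar\operatorname{curl}w\times\nu-iw_T\quad\text{for (M)}.$$

**Theorem 3.1 (Morawetz inequality).** Let (H) or (M) be nontrapping. There are $J\in\mathbb N$, $c>0$, and a scalar differential operator $Q=\sum_{|\alpha|\le J}c_\alpha(x;k)(\hbar\partial)^\alpha$, with coefficients bounded uniformly in $k\ge1$, such that the following holds. For each $\tau>0$ there are $C_\tau$ and $k_\tau$ such that, for $k\ge k_\tau$ and all admissible $w$,
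$$\frac2\hbar\,\Im\langle Pw,Qw\rangle\ge c\|w\|_0^2-\tau\|w\|_J^2-C_\tau\big(\hbar^{-1}\|Pw\|_J^2+|g|_J^2\big). \tag{3.1}$$

**Operators and symbols.** In this section, an *operator* is a polynomial in $\hbar$ and $-i\hbar\partial$ with smooth, scalar, $k$-independent coefficients, unless stated otherwise. Its *symbol* is the polynomial in $\xi$ obtained by replacing $-i\hbar\partial$ by $\xi$ and then setting $\hbar=0$. Each real symbol belongs to a formally symmetric operator. The symbol of $\frac i\hbar[F_1,F_2]$ is the Poisson bracket $\{f_1,f_2\}$.

**Coordinates near the boundary.** Let $y$ be the distance to $\partial\Omega$ in the metric $nA^{-1}$. Use normal coordinates $(y,x')\in[0,y_0)\times\partial\Omega$ in a collar, with dual variables $(\eta,\xi')$. There $\mathfrak p=\eta^2-r$ with $r=1-|\xi'|_y^2$, and the Hamiltonian field $X=\{\mathfrak p,\cdot\}$ is
$$X=2\eta\,\partial_y+r_y\,\partial_\eta-\{r,\cdot\}_{x',\xi'}.$$
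The glancing set is $G=\{x\in\Gamma_R,\ \eta=r=0\}$. A symbol or operator is *tangential* if it does not involve $\eta$ or $\partial_y$.

Write $n\,dx=\gamma^2\,dy\,ds$, with the boundary measure $ds$ chosen so that $\gamma=1$ at $y=0$. In the collar we identify $w$ with $\gamma w$. Then
$$P=D^2-R(y),\qquad D=-i\hbar\partial_y,$$
where $R(y)$ is tangential, is symmetric in $L^2(ds)$, and has symbol $r$. On functions and operators, a prime denotes $\partial_y$. We write $(\cdot,\cdot)_\Gamma$ for the $L^2(ds)$ inner product at $y=0$.

**The boundary conditions.** Below, $Z$ stands for various smooth $k$-independent matrix functions. On $\Gamma_R$, an admissible $w$ satisfies
$$\Pi w=0,\qquad(I-\Pi)Dw=\hbar Zw. \tag{3.2}$$
Here $\Pi=1$ on $\Gamma_D$, $\Pi=0$ on $\Gamma_N$, and $\Pi$ is the tangential projection for (M). On $\Gamma_I$,
$$Dw=-\zeta w_T+i\zeta g+iYw+\hbar Zw,\qquad \zeta=(n\,A\nu\cdot\nu)^{-1/2}. \tag{3.3}$$
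Here $Y=0$ for (H). For (M), $Y$ is the symmetric matrix operator $Yw=\hbar\nabla_\Gamma(w\cdot\nu)-\nu\,\hbar\operatorname{div}_\Gamma w_T$. In that case both (3.2) and (3.3) follow from
$$\partial_\nu w=\operatorname{curl}w\times\nu+\nabla_\Gamma(w\cdot\nu)+\nu(\operatorname{div}w-\operatorname{div}_\Gamma w_T)+Zw.$$

For (M), the normal component of $Pw=\hbar^2\operatorname{curl}\operatorname{curl}w-w$ gives $w\cdot\nu=\hbar\operatorname{div}_\Gamma(iw_T+g)-\nu\cdot Pw$ on $\Gamma_I$. Hence, for both problems,
$$|w|_j+|Dw|_j\lesssim|w_T|_{j+2}+|g|_{j+2}+|Pw|_{j+1}\qquad\text{on }\Gamma_I. \tag{3.4}$$

**Remark 3.2 (Rays are generalised bicharacteristics).** Along a ray near $\Gamma_R$, we have $\dot y=2\eta$, $d\eta\ge r_y\,dt$, and $\eta^2=r$, while $(x',\xi')$ obeys Hamilton's equations. Suppose that $y(t_0)=0$.

- If $r>0$ at $t_0$, the contact is an isolated specular reflection.
- If $r=0<r_y$, then $y$ is strictly convex and $\eta$ is continuous at $t_0$. The ray passes undeflected.
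- If $r=0\ge r_y$, integrate by parts in $\eta^2=\int_{t_0}^tr_y\dot y$. This gives $\eta^2\lesssim|t-t_0|\sup y\lesssim|t-t_0|^2\sup|\eta|$, with suprema between $t_0$ and $t$. So $\dot\eta(t_0)=0$, and the ray is tangent to the gliding field.

These are the conditions in [Hö, Definition 24.3.7].

### 3.2 A polynomial escape function

**Lemma 3.3.** If the problem is nontrapping, there are $\varepsilon>0$, a real symbol $q$, and a real symbol $s$ on $T^*\Gamma_R$ with the following properties.

(i) $Xq>0$ on $\Sigma$.

(ii) $q=q_{\rm int}+q_0+q_1\eta$, where $q_{\rm int}$ vanishes near $\partial\Omega$, and $q_0,q_1$ are tangential and supported in the collar.

(iii) $q_1=s^2$ over $\Gamma_R$, and $s>0$ where $|\xi'|\le1$.

(iv) $Xq>8\varepsilon s^2$ and $Xq>(r_y-\varepsilon)s^2$ on $G$.

*Proof.* **Step 1: a smooth escape function.** Let $K=\{x\in\Gamma_R,\ \mathfrak p\le0\}$. We claim that some real $\tilde q\in C_c^\infty(\mathbb R^{2d})$ satisfies
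$$X\tilde q>0\ \text{ on }\Sigma,\qquad\partial_\eta\tilde q>0\ \text{ on }K. \tag{3.5}$$

Suppose not. Then the subspace of pairs $(X\tilde q,\partial_\eta\tilde q)$ in $C(\Sigma)\times C(K)$ misses the open cone of positive pairs. By the Hahn–Banach theorem there are measures $\mu_1\ge0$ on $\Sigma$ and $\mu_2\ge0$ on $K$, of total mass one, such that
$$\int X\tilde q\,d\mu_1+\int\partial_\eta\tilde q\,d\mu_2=0\qquad\text{for all }\tilde q.$$
Put $\mu=\mu_1+\mu_2$ and $\vartheta=d\mu_2/d\mu\in[0,1]$, choosing $\vartheta=0$ off $K$ and $\vartheta=1$ on $K\setminus\Sigma$. The bounded Borel field $V=(1-\vartheta)X+\vartheta\partial_\eta$ on $\Sigma\cup K$ satisfies $\operatorname{div}(V\mu)=0$.

For such a pair, the superposition principle [AGS, Theorem 8.2.1] gives, on any interval $[0,\Lambda]$, a probability measure on absolutely continuous integral curves of $V$ whose marginal at each time is $\mu$. In particular, there is an integral curve $z:[0,\Lambda]\to\Sigma\cup K$.

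Set $t(\lambda)=\int_0^\lambda(1-\vartheta(z))$. Differentiate along $z$ a smooth function equal to $\eta$ near $K$. This shows that $\int_0^\Lambda\vartheta(z)\le C(1+t(\Lambda))$, so $t(\Lambda)\to\infty$ as $\Lambda\to\infty$.

For $0\le t<t(\Lambda)$, let $\lambda(t)$ be the largest $\lambda$ with $t(\lambda)=t$. Then $z(\lambda(t))\in\Sigma$, because it is a limit of points where $\vartheta<1$. The position $x$ is constant on each interval where $t(\cdot)$ is constant. By change of variables, $t\mapsto z(\lambda(t))$ is therefore a ray, with $\sigma$ the image of $|\nabla y|\vartheta(z)\,d\lambda$ under $t(\cdot)$. This contradicts nontrapping and proves (3.5).

**Step 2: steepening at diffractive points.** Choose $\varepsilon>0$ with $X\tilde q>16\varepsilon\,\partial_\eta\tilde q$ on $G$. Choose a smooth $\chi\ge0$, supported over the collar of $\Gamma_R$ in the set $\{r_y>8\varepsilon\}$, and equal to one on $G\c\{r_y\ge16\varepsilon\}$. Put
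$$\hat q=\tilde q+\Lambda\chi\,\kappa\tanh(\eta/\kappa),$$
with new parameters $\Lambda,\kappa>0$. On $G$,
$$\begin{aligned}X\hat q-8\varepsilon\partial_\eta\hat q&=X\tilde q-8\varepsilon\partial_\eta\tilde q+\Lambda\chi(r_y-8\varepsilon),\\X\hat q-(r_y-\varepsilon)\partial_\eta\hat q&=X\tilde q-(r_y-\varepsilon)\partial_\eta\tilde q+\varepsilon\Lambda\chi.\end{aligned} \tag{3.6}$$
The first expression is positive. The second is positive where $r_y\le16\varepsilon$, and we fix $\Lambda$ so large that it is positive on the rest of $G$.

Since $\chi r_y\ge0$, we have $X\hat q\ge X\tilde q-C\Lambda\kappa$ and $\partial_\eta\hat q\ge\partial_\eta\tilde q-C\Lambda\kappa$. So $\hat q$ satisfies (3.5) for small $\kappa$.

**Step 3: polynomials.** All these inequalities are strict and concern first derivatives on compact sets. By the Weierstrass theorem we may take $\hat q$ to be a polynomial.

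In the collar, divide it by $\eta^2-r$. Subtracting a cut-off multiple of $\mathfrak p$ gives the form (ii) and does not alter $X\hat q$ on $\Sigma$. Let $e=q_1|_{\Gamma_R}$. Where $r\ge0$, $e$ is the mean of $\partial_\eta\hat q$ over $|\eta|\le\sqrt r$. So $e>0$ on a compact neighbourhood $\mathcal N$ of $\{|\xi'|\le1\}$, and $e=\partial_\eta\hat q$ on $G$.

Fix a cutoff $\chi_0(y)$, equal to one near $\Gamma_R$, with support so thin that $(x',\xi')\in\mathcal N$ on the part of $\Sigma$ above it. Regard $T^*\Gamma_R$ as a subbundle of $\Gamma_R\times\mathbb R^d$, and approximate $\sqrt e$ in $C^1(\mathcal N)$ by a polynomial $s$. Adding $\chi_0(s^2-e)\eta$ gives (iii). If the approximation is close enough, (i) persists and (3.6) gives (iv). ∎

### 3.3 Integration by parts

Put
$$\rho_J^2=\hbar^{-1}\|Pw\|_J^2+|g|_J^2+\hbar\|w_T\|_{L^2(\Gamma_I)}^2.$$
A quantity is *negligible* if there is $J$ such that, for every $\tau>0$, its modulus is at most $\tau\|w\|_J^2+C_\tau\rho_J^2$ for all admissible $w$ and all $k\ge k_\tau$. We write $\equiv$ and $\succeq$ for equality and inequality up to negligible terms.

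**Lemma 3.4 (Boundary terms with a factor $\hbar$).** For every multi-index $\alpha$, $\hbar\|(\hbar\partial)^\alpha w\|^2_{L^2(\partial\Omega)}$ is negligible. So is $(Dw,Fw)_{\Gamma_R}$ for every tangential operator $F$.

*Proof.* Because $D^2w=Rw+Pw$, the first claim reduces to the negligibility of $\hbar|w|_j^2+\hbar|Dw|_j^2$ for all $j$. For $f=w$, $Dw$, or $w_T$, interpolation and the trace inequality give
$$\hbar|f|_j^2\lesssim\hbar|f|_0|f|_{2j}\lesssim\hbar^{1/2}|f|_0\,\|w\|_{2j+2}.$$
On $\Gamma_I$ the claim now follows from (3.4). On $\Gamma_R$ it remains to treat $j=0$.

Let $0<\tau<1$. We claim that there are $t_0$ and $C_\tau$ such that, for all $\lambda\in[-\tau^{-2},2]$ and all scalar functions $U\in H^2(0,t_0)$,
$$\begin{aligned}|U(0)|^2+|\dot U(0)|^2\le{}&2\tau\int_0^{t_0}\big(|U|^2+|\dot U|^2\big)-\frac4\tau\Re\big(\dot U(0)\overline{U(0)}\big)\\&+C_\tau\int_0^{t_0}|\ddot U+\lambda U|^2.\end{aligned} \tag{3.7}$$

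First let $\ddot U+\lambda U=0$, with Cauchy data of norm one, and consider
$$\tau\int_0^\infty\big(|U|^2+|\dot U|^2\big)-\frac4\tau\Re\big(\dot U(0)\overline{U(0)}\big).$$
This is infinite unless $U$ is a multiple of $e^{-\mu t}$ with $0<\mu\le1/\tau$. In that case it equals
$$\frac\tau{2\mu}+\frac{4\mu}{\tau(1+\mu^2)}\ge2.$$
By compactness of the set of $\lambda$ and Cauchy data, it exceeds one already when the integral is stopped at some common $t_0$. For general $U$, subtract the homogeneous solution with the same Cauchy data and use Duhamel's formula. This proves (3.7).

Now let $U(t)=\hbar^{1/2}w(\hbar t,\cdot)\in L^2(\Gamma_R)$. Expand it in eigenfunctions of $R(0)$, whose eigenvalues are at most $2$ for large $k$, and sum (3.7) over the eigenvalues in $[-\tau^{-2},2]$. The remaining eigenvalues contribute $O(\tau^4)\|w\|_4^2$ to each quadratic expression in the Cauchy data. Moreover,
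$$\int_0^{t_0}\big(|U|_0^2+|\dot U|_0^2\big)\lesssim\|w\|_1^2,\qquad\int_0^{t_0}|\ddot U+R(0)U|_0^2\lesssim\|Pw\|_0^2+(\hbar t_0)^2\|w\|_2^2,$$
and (3.2) gives $|(\dot U(0),U(0))_{\Gamma_R}|\lesssim\hbar\|w\|_1^2$. Therefore
$$\hbar|w|_0^2+\hbar|Dw|_0^2\le(C\tau+C_\tau\hbar)\|w\|_4^2+C_\tau\|Pw\|_0^2,$$
which proves the first claim. The second follows from the first, since $[\Pi,F]$ carries a factor $\hbar$ and, by (3.2),
$$(Dw,Fw)_{\Gamma_R}=(Dw,[\Pi,F]w)_{\Gamma_R}+\hbar(Zw,Fw)_{\Gamma_R}.\qquad∎$$

A *weight* is a smooth, possibly $k$-dependent function $\vartheta:\overline\Omega\to[0,1]$ with $\hbar\|\nabla\vartheta\|_\infty\to0$. For a real symbol $f$ of an operator $F$, put
$$[f]_\vartheta=\Re\langle\vartheta Fw,w\rangle.$$
This is independent of the choice of $F$, up to negligible terms.

**Lemma 3.5 (Positivity on $\Sigma$ suffices).**

(i) If $F_1,F_2$ have real symbols $f_1,f_2$, then $\Re\langle\vartheta F_1w,F_2w\rangle\equiv[f_1f_2]_\vartheta$.

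(ii) If $f>0$ on the part of $\Sigma$ above a fixed compact set containing $\operatorname{supp}\vartheta$, then $[f]_\vartheta\succeq0$.

*Proof.* (i) Move the derivatives of $F_2$ across one at a time. A term in which a derivative falls on $\vartheta$ or on a coefficient is $o(1)\|w\|_J^2$. The boundary terms are covered by Lemma 3.4.

(ii) Put $\Xi=(A/n)^{1/2}\xi$, so that $\Sigma=\{|\Xi|=1\}$. On the unit sphere define
$$\mathcal S_j\phi(\Xi)=c_j\int(1+\omega\cdot\Xi)^{2j}\phi(\omega)\,d\omega,\qquad\mathcal S_j1=1.$$
These operators form an approximate identity, and each acts as a scalar on every space of spherical harmonics. So, on polynomials of a fixed degree, $\mathcal S_j$ is invertible for large $j$, and $\mathcal S_j^{-1}\to I$.

For large $j$, the function $\tilde f(x,\cdot)=\mathcal S_j^{-1}f(x,\cdot)$ is therefore positive over the compact set. A polynomial vanishing on the sphere is divisible by $|\Xi|^2-1$, so
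$$f=c_j\int\tilde f(x,\omega)(1+\omega\cdot\Xi)^{2j}\,d\omega+f_1\mathfrak p$$
for some symbol $f_1$. By (i), $[f_1\mathfrak p]_\vartheta\equiv0$. Again by (i), which holds uniformly in $\omega$,
$$[f]_\vartheta\equiv c_j\int\langle\vartheta\tilde f(\cdot,\omega)E_\omega w,E_\omega w\rangle\,d\omega\ge0,$$
where $E_\omega$ has symbol $(1+\omega\cdot\Xi)^j$. ∎

**Lemma 3.6 (Rellich identities).** Let $F(y)$ be symmetric and tangential, supported in the collar, and with arbitrary dependence on $k$. Then
$$\frac2\hbar\Im\langle Pw,Fw\rangle=2\Re(Dw,Fw)_\Gamma+2\Re\langle Dw,F'w\rangle-\big\langle\tfrac i\hbar[R,F]w,w\big\rangle \tag{3.8}$$
and
$$\begin{aligned}\frac2\hbar\Im\big\langle Pw,\tfrac12(FD+DF)w\big\rangle={}&(FDw,Dw)_\Gamma+\Re(Rw,Fw)_\Gamma+\hbar^2\Re(w',F'w)_\Gamma\\&+2\langle F'Dw,Dw\rangle+\hbar^2\Re\langle w',F''w\rangle\\&+\Re\langle R'w,Fw\rangle+\Re\langle[R,F]w,w'\rangle.\end{aligned} \tag{3.9}$$

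*Proof.* One integration by parts in $y$ gives (3.8). The left side of (3.9) equals $\Re\langle-\hbar^2w''-Rw,\,2Fw'+F'w\rangle$. To evaluate it, integrate over $y>0$ the $y$-derivatives of the $L^2(ds)$ products $(Fw',w')$, $\Re(w',F'w)$, and $\Re(Rw,Fw)$. ∎

If $F$ is an operator with symbol $f$ in the sense of §3.1, Lemma 3.5(i) applies. The volume terms in (3.8) are then $\equiv[Xf]_1$, and those in (3.9) are $\equiv[X(f\eta)]_1$.

### 3.4 Proof of Theorem 3.1

The obstacle to using (3.9) on a sound-hard boundary is the term $\Re(Rw,Fw)_\Gamma$, which has no sign. We remove it by making $F$ vanish, to leading order, on $\Gamma_R$. Property (iv) of Lemma 3.3 pays for the resulting boundary layer.

Take $q,s,\varepsilon$ from Lemma 3.3. Let $Q_{\rm int},Q_0,Q_1,S$ be symmetric operators with symbols $q_{\rm int},q_0,q_1,s$. We take $Q_{\rm int}$ to vanish near $\partial\Omega$, the other three to be tangential, and $S$ to be independent of $y$.

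Near $\Gamma_R$ define
$$\delta=(\hbar^2/\varepsilon)^{1/3},\qquad\theta=\chi_R(y)e^{-y/\delta},\qquad\omega=\theta(1-\theta).$$
Near $\Gamma_I$ let $L=\frac12(1-R(0))$, with symbol $l=\frac12|\xi'|_0^2$. Here and below, $\chi_R$ and $\chi_I$ are $k$-independent cutoffs with values in $[0,1]$. They equal one near $\Gamma_R$ and $\Gamma_I$ respectively, and are supported in the corresponding collars. The multiplier is
$$\begin{gathered}Q=Q_{\rm int}+Q_0+\tfrac12(FD+DF)-\beta-\chi_IL^{2M},\\ F=Q_1-\theta S^2.\end{gathered} \tag{3.10}$$

Fix $\chi_I$ so that $l\le3/4$ on $\Sigma$ above its support. Then $X(\chi_Il^{2M})\to0$ uniformly on $\Sigma$ as $M\to\infty$. So
$$f_0:=X(q-\chi_Il^{2M})>0\quad\text{on }\Sigma$$
for all large $M$. We fix $M$ and $\beta$ in Step 2, and $\chi_R$ in Step 4.

Expand $\frac2\hbar\Im\langle Pw,Qw\rangle$ by Lemma 3.6. The term $Q_{\rm int}$ contributes $\langle\frac i\hbar[P,Q_{\rm int}]w,w\rangle$, and by Green's formula $-\beta$ contributes $-2\beta\Re(Dw,w)_\Gamma$. The volume terms that do not involve $\theta$ add up to $[f_0]_1$, modulo negligible terms.

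**Step 1: the terms on $\Gamma_R$ are negligible.** By Lemma 3.3(iii), $F(0)$ is $\hbar$ times an operator. Also $\hbar F'(0)=\hbar Q_1'(0)+(\hbar/\delta)S^2$, and $\hbar/\delta$ is bounded. Every boundary term is therefore of one of the two kinds in Lemma 3.4.

**Step 2: the terms on $\Gamma_I$.** By (3.4), the terms coming from $Q_0$ and $Q_1$ are $\succeq-C_1|w_T|_m^2$, where $m\ge2$ and $C_1$ do not depend on $M$ or $\beta$.

With $E=\beta+L^{2M}$, the remaining term is $-2\Re(Dw,Ew)_{\Gamma_I}$. Substitute (3.3) and use the following facts.

- The commutators of $L$ with $\zeta$, with $Y$, and with the tangential projection carry a factor $\hbar$, so Lemma 3.4 applies to them.
- Since $Y$ is symmetric, $2\Re(iYw,Ew)_{\Gamma_I}=(i[E,Y]w,w)_{\Gamma_I}\equiv0$.
- By (3.4), the term containing $g$ is bounded by $2|E(\zeta g)|_0|w|_0\le|w_T|_m^2+C\rho_J^2$ for large $J$.

The sum of all the terms on $\Gamma_I$ is thus
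$$\succeq2\beta|\zeta^{1/2}w_T|_0^2+2|\zeta^{1/2}L^Mw_T|_0^2-(C_1+1)|w_T|_m^2.$$
Fix $M$ with $2M>m$ and $f_0>0$ on $\Sigma$. The operator $L$ is $\hbar^2$ times a fixed elliptic operator. By elliptic regularity and interpolation on $\Gamma_I$, we can fix $\beta$ so that the last display is at least $|w_T|_0^2$.

**Step 3: the boundary layer.** Put $z=Sw$ and $\|z\|_\vartheta^2=\langle\vartheta z,z\rangle$. Derivatives of $\chi_R$ are multiplied by exponentially small factors, so the terms containing them are negligible.

For the part $-\theta S^2$ of $F$, the third line of (3.9) is $\equiv-[X(s^2\eta)]_\theta$. Since $\hbar^2/\delta^3=\varepsilon$, the second line is
$$\mathcal I\equiv\varepsilon\Big(2\|\delta z'\|_\theta^2-\Re\langle\theta\,\delta z',z\rangle\Big)\ge\varepsilon\Big(\tfrac32\|\delta z'\|_\theta^2-\tfrac12\|z\|_\theta^2\Big).$$
We have $\omega(0)=0$, $0\le\omega\le\theta$, and $\delta\omega'=\theta-2\omega$ where $\chi_R=1$. Integrating by parts,
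$$\|z\|_\theta^2\equiv2\|z\|_\omega^2-2\Re\langle\omega\,\delta z',z\rangle\le\tfrac13\|\delta z'\|_\theta^2+5\|z\|_\omega^2.$$
Since $\varepsilon\|\delta z'\|_\theta^2=\delta^{-1}\|Dz\|_\theta^2$, it follows that
$$\mathcal I\succeq\delta^{-1}\|Dz\|_\theta^2+\varepsilon\|z\|_\theta^2-8\varepsilon\|z\|_\omega^2.$$
For any fixed $C_2>0$ we have $\delta^{-1}\ge2C_2$ when $k$ is large. By Lemma 3.5(i),
$$\mathcal I\succeq[C_2s^2\eta^2+\varepsilon s^2]_\theta+[C_2s^2\eta^2-8\varepsilon s^2]_\omega.$$

**Step 4: conclusion.** Use the partition $1=(1-\theta)^2+\omega+\theta$, and note that $f_0=Xq$ near $\Gamma_R$. Steps 1–3 give
$$\frac2\hbar\Im\langle Pw,Qw\rangle\succeq[f_0]_{(1-\theta)^2}+[f_1]_\omega+[f_2]_\theta+(w_T,w_T)_{\Gamma_I},$$
where
$$f_1=Xq-8\varepsilon s^2+C_2s^2\eta^2,\qquad f_2=Xq-X(s^2\eta)+\varepsilon s^2+C_2s^2\eta^2.$$

On $G$ we have $X(s^2\eta)=r_ys^2$, so $f_1$ and $f_2$ are positive there by Lemma 3.3(iv). On the rest of $\Sigma$ above $\Gamma_R$ we have $s^2\eta^2>0$. By compactness, we can fix $C_2$ so that $f_1$ and $f_2$ are positive on $\Sigma$ above $\Gamma_R$. We then fix $\chi_R$ so that they are positive on $\Sigma$ above its support.

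Apply Lemma 3.5(ii) to $f_j-c$, for $j=0,1,2$ and a small $c>0$. This gives
$$\frac2\hbar\Im\langle Pw,Qw\rangle\succeq c\|w\|_0^2+(w_T,w_T)_{\Gamma_I}.$$
Only finitely many negligible terms have occurred, so one $J$ serves for all of them. For large $k$, the last term absorbs the part $C_\tau\hbar\|w_T\|_{L^2(\Gamma_I)}^2$ of $C_\tau\rho_J^2$. This proves (3.1). ∎

## 4. From the Morawetz inequality to coercivity

The operator $Q$ has high order and does not preserve the boundary conditions. We correct both defects by averaging the time-dependent problem over a fraction of a period. This smooths, commutes with the equation, and has finite range.

### 4.1 The time-dependent problem

Let $\mathcal E=L^2(\Omega;n\,dx)\times L^2(\Omega)^d$, with vector-valued first component for (M). We say that $U=(u,\sigma)$ belongs to $D(\mathcal G)$, with $\mathcal GU=(f,\mathsf du)$, if $u\in H$, $f\in L^2$, and
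$$(\sigma,\mathsf dv)_{L^2}+(u_T,v_T)_{L^2(\Gamma_I)}=-\langle f,v\rangle\qquad\text{for all }v\in H.$$
Then $\Re(\mathcal GU,U)_{\mathcal E}=-\|u_T\|^2_{L^2(\Gamma_I)}$, and $1-\mathcal G$ is onto by the Lax–Milgram lemma. So $\mathcal G$ generates a contraction semigroup. Its adjoint is its conjugate under $(u,\sigma)\mapsto(u,-\sigma)$.

For real Lipschitz $\varphi$, multiplication by $e^{\pm\varphi}$ preserves $D(\mathcal G)$, and $\|e^\varphi\mathcal Ge^{-\varphi}-\mathcal G\|\le c_*\|\nabla\varphi\|_\infty$. Hence $\|e^\varphi e^{t\mathcal G}e^{-\varphi}\|\le e^{c_*t\|\nabla\varphi\|_\infty}$. Taking for $\varphi$ large multiples of a distance function shows that $e^{t\mathcal G}$ and its adjoint enlarge supports by at most $c_*t$.

**Lemma 4.1 (Regularity).** For (H) and (M), let $U\in\mathcal G\big(\bigcap_jD(\mathcal G^j)\big)$. Then its first component $U_1$ is admissible, and
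$$\|U_1\|_j\lesssim\sum_{i\le j}\|(\hbar\mathcal G)^iU\|_{\mathcal E}\qquad(k\ge1).$$

*Proof.* Since $\mathcal G$ does not depend on $k$, it suffices to take $\hbar=1$. We use induction on $j$.

For (H), the cases $j=0,1$ are immediate. Since $\mathcal GU\in D(\mathcal G)$, the function $u=U_1$ solves $n^{-1}\nabla\cdot(A\nabla u)=(\mathcal G^2U)_1$. It satisfies the homogeneous conditions on $\Gamma_R$, and $A\nabla u\cdot\nu=-(\mathcal GU)_1$ on $\Gamma_I$. Elliptic regularity gives the inductive step.

For (M), both components of $U=(u,\sigma)$ are curls, and hence divergence-free. On $\Gamma_R$ we have $u_T=0$ and $\sigma\cdot\nu=0$. On $\Gamma_I$ we have $\sigma\times\nu=-u_T$, and therefore
$$\operatorname{curl}_\Gamma u_T=\nu\cdot\operatorname{curl}u,\qquad\operatorname{div}_\Gamma u_T=-\nu\cdot\operatorname{curl}\sigma.$$
If $\mathcal GU=(-\operatorname{curl}\sigma,\operatorname{curl}u)$ lies in $H^j$, these right-hand sides lie in $H^{j-1/2}(\Gamma_I)$. So $u_T,\sigma_T\in H^{j+1/2}(\Gamma_I)$.

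An $L^2$ field with divergence and curl in $H^j$, and with tangential or normal trace in $H^{j+1/2}$, belongs to $H^{j+1}$, with the corresponding bound [ABDG, Corollary 2.15]. Applying this near each boundary component gives $\|U\|_{H^{j+1}}\lesssim\|\mathcal GU\|_{H^j}+\|U\|_{H^j}$. ∎

Put
$$\mathcal B=\hbar\mathcal G+i,\qquad \iota v=(v,i\hbar\,\mathsf dv).$$
The description of $\mathcal G^*$ above gives, for $v\in H$ and $V\in D(\mathcal G^*)$,
$$(\iota v,\mathcal B^*V)_{\mathcal E}=-i\hbar^2a(v,V_1),\qquad\hbar\|V_1\|_H\lesssim\|V\|_{\mathcal E}+\|\mathcal B^*V\|_{\mathcal E}. \tag{4.1}$$

For $\phi\in C_c^\infty(0,\ell/(2c_*))$ define
$$W_\phi=\int\phi(t)\,e^{t\hbar\mathcal G}\,dt.$$
Then $\hbar\mathcal GW_\phi=-W_{\dot\phi}$. Both $W_\phi$ and $W_\phi^*$ enlarge supports by at most $\ell/(2k)$. By (4.1), for all $V\in\mathcal E$,
$$(\mathcal BW_\phi\iota v,V)_{\mathcal E}=-i\hbar^2a\big(v,(W_\phi^*V)_1\big),\qquad\hbar\|(W_\phi^*V)_1\|_H\lesssim\|V\|_{\mathcal E}. \tag{4.2}$$

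### 4.2 Proof of Theorem 2.3

Fix $\psi\in C_c^\infty(0,\ell/(2c_*))$ such that $\phi=\dot\psi$ satisfies $\int\phi(t)e^{-it}dt=1$. For $v\in H$ put
$$U=W_\phi\iota v=-\hbar\mathcal GW_\psi\iota v,\qquad w=U_1.$$
We treat (H) and (M) first.

**Step 1: the residuals of $w$.** By Lemma 4.1, $w$ is admissible and $\|w\|_J\lesssim\hbar\|v\|_H$. Moreover,
$$Pw=-\big((\hbar\mathcal G-i)\mathcal BU\big)_1,\qquad g=-\big((\mathcal BU)_1\big)_T.$$
Applying (4.2) to the derivatives of $\phi$ gives $\|(\hbar\mathcal G)^j\mathcal BU\|_{\mathcal E}\lesssim\hbar\|v\|_{\rm res}$ for each $j$. By Lemma 4.1 and the trace inequality,
$$\|Pw\|_J^2+\hbar|g|_J^2\lesssim\hbar^2\|v\|_{\rm res}^2. \tag{4.3}$$

**Step 2: $w$ controls $v$.** The normalisation of $\phi$ gives $I-W_\phi^*=-\mathcal B^*\mathcal K^*$, where
$$\mathcal K=\int\phi(t)e^{-it}\int_0^te^{t'\mathcal B}\,dt'\,dt.$$
Both $\mathcal K^*$ and $\mathcal B^*\mathcal K^*$ are uniformly bounded. So (4.1) yields $\|\iota v-U\|_{\mathcal E}\lesssim\hbar\|v\|_{\rm res}$. Together with (2.1), this gives
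$$\|v\|_H\lesssim k\|w\|_0+\|v\|_{\rm res}. \tag{4.4}$$

**Step 3: the Morawetz part of $T$.** Let $\tilde\phi=\dot\phi+i\phi$, so that $Pw=(\mathcal BW_{\tilde\phi}\iota v)_1$. Define
$$T_1v=-\big(W_{\tilde\phi}^*(Qw,0)\big)_1.$$
By (4.2), $T_1$ satisfies (a). It satisfies (b) because $Q$ is a differential operator. Again by (4.2), $a(v,T_1v)=k^2\langle Pw,iQw\rangle$, whose real part is $k^2\Im\langle Pw,Qw\rangle$.

Insert (4.3) and (4.4) into (3.1), and fix $\tau$ small. For large $k$ we obtain
$$\Re\,a(v,T_1v)\ge ck^{-1}\|v\|_H^2-C\|v\|_{\rm res}^2. \tag{4.5}$$

**Step 4: the least-squares part of $T$.** Cover $\overline\Omega$ by balls $B_j$ of diameter $\ell/k$ with bounded overlap, with a subordinate partition of unity satisfying $|\nabla\chi_j|\lesssim k$. Let $H_j$ consist of the elements of $H$ supported in $\overline{B_j}$. Define $\mathcal R_jv\in H_j$ by
$$(\mathcal R_jv,z)_H=a(v,z)\qquad\text{for all }z\in H_j,$$
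and put $\mathcal R=\sum_j\mathcal R_j$. Then $\mathcal R$ satisfies (b).

Since $a(v,z)=\sum_j(\mathcal R_jv,\chi_jz)_H$ and $\sum_j\|\chi_jz\|_H^2\lesssim\|z\|_H^2$,
$$a(v,\mathcal Rv)=\sum_j\|\mathcal R_jv\|_H^2\gtrsim\|v\|_{\rm res}^2.$$
Bounded overlap gives $\|\mathcal Rv\|_H^2\lesssim a(v,\mathcal Rv)$, so $\mathcal R$ satisfies (a). By (4.5), the operator $T=T_1+\lambda\mathcal R$ satisfies (a)–(c) for a large fixed $\lambda$.

**Problem (S).** Take $Q=-i\hbar\mathcal M$. Here $\Delta w\in L^2(\Omega)$ and $\partial_\nu w\in L^2(\partial\Omega)$. So (2.2) and Young's inequality give (3.1) with $\tau=0$, and with $J=0$ on the right-hand side. Steps 1–4 then use only the bound in Lemma 4.1 for $j\le1$, which needs no smoothness. ∎

## 5. Accuracy of Galerkin solutions

In §5 and §6 we assume the hypotheses of Theorem 2.3, with $k\ge\max(k_0,2)$. Let $V_N\subset H$ be finite-dimensional, and let $u_N$ be the Galerkin solution of (2.3). It exists and is unique by (c).

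**Theorem 5.1 (Quasi-optimality on every subspace).** For every $V_N$ and all data,
$$k^{-1/2}\|u-u_N\|_H+\|u-u_N\|_{\rm res}\lesssim\min_{v_N\in V_N}\|u-v_N\|_H.$$

*Proof.* Let $e=u-u_N$. By (c), Galerkin orthogonality, and (a),
$$k^{-1}\|e\|_H^2+\|e\|_{\rm res}^2\lesssim\Re\,a\big(e,T(u-v_N)\big)\lesssim\|e\|_{\rm res}\|u-v_N\|_H.\qquad∎$$

No mesh condition is needed. For (M), no discrete compactness property is needed either.

**Corollary 5.2 (Mesh condition).** Suppose that $\min_{v_N}\|u-v_N\|_H\lesssim(hk)^p\|u\|_H$. Then
$$\frac{\|u-u_N\|_H}{\|u\|_H}\lesssim\big(hk^{(2p+1)/(2p)}\big)^p.$$

For (H) and (S), the hypothesis is the standard approximation property of conforming elements of degree $p$, when $hk\lesssim1$ and $\|u\|_{H^{p+1}}\lesssim k^p\|u\|_H$. The last bound corresponds to the oscillation assumption of [DMS]. For $p=3$ the mesh condition is that $hk^{7/6}$ be small.

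**Proposition 5.3 (The exponents are sharp).** Let $T$ be any operator on $H$ with $\|T\|\lesssim1$ such that the form $b=a(\cdot,T\cdot)$ has norm $\gtrsim1$. Then any coercivity constant of $b$ is $\lesssim k^{-1}$. If its Galerkin method is well posed and quasi-optimal with constant $C_{\rm qo}$ on every one-dimensional subspace, then $1+C_{\rm qo}\gtrsim k^{1/2}$.

The operator of Theorem 2.3 meets the normalisation, as one sees by applying (c) to a rapidly oscillating $v$.

*Proof.* Write $b(u,v)=(Bu,v)_H$ and rescale so that $\|B\|=1$. Let $v_0$ be the normalisation of $\chi e^{ik\varphi}$, where $\varphi$ is a local solution of $\mathfrak p(x,\nabla\varphi)=0$ and $\chi$ is an interior cutoff. For (M), use $\chi e^{ikx_1}(0,1,0)$. Then $\|v_0\|_{\rm res}\lesssim k^{-1}$, so $\|Bv_0\|_H\le t^2$ with $t=Ck^{-1/2}$. This proves the first claim.

The Galerkin projection onto the span of $v$ has norm
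$$\frac{\|B^*v\|_H\|v\|_H}{|b(v,v)|}\le\Lambda:=1+C_{\rm qo}. \tag{5.1}$$
In particular, $\|B^*v_0\|_H\le\Lambda t^2$. We may assume $\Lambda t\le1/4$. Choose a unit vector $v_1$ with $\|B^*v_1\|_H\ge1/2$, and let $v=v_0+tv_1$. Then
$$\|v\|_H\ge\tfrac34,\qquad\|B^*v\|_H\ge\tfrac14t,\qquad|b(v,v)|\le\tfrac54t^2+\Lambda t^3+t^2\le\tfrac52t^2.$$
Now (5.1) gives $\Lambda\ge3/(40t)$. ∎

The lower bound concerns a single form used on all subspaces. If the form may depend on the mesh, coercivity can be combined with the subscale correction of Gallistl and Peterseim [GP].

**Proposition 5.4 (A coercive and pollution-free variant).** For (H) or (S), let $I_N$ be a projection of $H$ onto $V_N$. Suppose that $\|I_N\|\lesssim1$ and that $k\|z\|_0\le\frac12\|z\|_H$ on $\ker I_N$. Then there is $T_N:H\to H$, with $\|T_N\|\lesssim1$, such that
$$\Re\,a(v,T_Nv)\gtrsim k^{-1}\|v\|_H^2\qquad\text{for all }v\in V_N.$$
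The Galerkin solution of (2.3) with $T_N$ in place of $T$ is $I_Nu$. It is therefore quasi-optimal with a constant independent of $k$.

*Proof.* By (2.1), $(1+i)a$ is coercive on $\ker I_N$ with constant $1/2$. So there are uniformly bounded projections $\mathcal P$ and $\mathcal P'$, both with kernel $\ker I_N$, such that
$$a(\mathcal Pv,z)=a(z,\mathcal P'v)=0\qquad\text{for all }z\in\ker I_N,\ v\in H.$$
Put $T_N=\mathcal P'T\mathcal P$. Then $a(u,T_Nv)=a(\mathcal Pu,T\mathcal Pv)$. Coercivity on $V_N$ follows from (c), since $v=I_N\mathcal Pv$ there. Finally $\mathcal P(u-I_Nu)=0$, so $I_Nu$ solves the Galerkin equations. ∎

The usual quasi-interpolation projections on shape-regular meshes satisfy these hypotheses when $hk$ is below a fixed constant. We do not claim property (b) for $T_N$.

## 6. Iterative solution

Let $\mathsf B$ be the Galerkin matrix of (2.3), or of the variant in Proposition 5.4. Let $\mathsf D$ be the Gram matrix of $(\cdot,\cdot)_H$ in the same basis. It is Hermitian and positive definite, and has the sparsity pattern of the standard Galerkin matrix.

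**Theorem 6.1 (Convergence of weighted GMRES).** Apply GMRES in the $\mathsf D$ inner product to the system preconditioned on the left by $\mathsf D^{-1}$. There is $C$, independent of $k$ and $V_N$, such that the following hold for $0<\epsilon<1$.

(i) After $m\ge Ck\log(12/\epsilon)$ iterations, the residual has decreased by the factor $\epsilon$.

(ii) With zero initial guess and $m\ge Ck\log(k/\epsilon)$, the iterate satisfies $\|u_N-u_N^m\|_H\le\epsilon\|u\|_H$.

*Proof.* In this inner product, $\mathsf D^{-1}\mathsf B$ has norm $\lesssim1$, and its field of values is at distance $\gtrsim k^{-1}$ from zero. If $\kappa$ is the ratio of the norm to this distance, then $O(\kappa\log(12/\epsilon))$ iterations suffice; see [BGT] and, for the weighted form, [DMS, Corollary 4.2]. This proves (i).

A residual reduction by $\epsilon'$ gives $\|u_N-u_N^m\|_H\lesssim k\epsilon'\|u_N\|_H\lesssim k^{3/2}\epsilon'\|u\|_H$, by §5. This proves (ii). ∎

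**Remark 6.2 (Inexact test functions).** Suppose that a linear map $\tilde T:V_N\to H$ satisfies $\|(\tilde T-T)v\|_H\le ck^{-1/2}\|v\|_H$, with $c$ as in Theorem 2.3. Extend $\tilde T-T$ by zero on the orthogonal complement of $V_N$. By Young's inequality, $\tilde T$ satisfies (c) with $c/2$. Since (2.3) is consistent for any choice of test operator, Theorems 5.1 and 6.1 remain true with $\tilde T$.

## 7. Conclusions

### 7.1 Summary

For the smooth problems of Definition 2.1, the absence of trapped rays gives a local coercive formulation whose constants have the optimal dependence on $k$. No star-shapedness or convexity is needed, and the formulation is posed in $H^1$ or $H(\operatorname{curl})$. Under the hypothesis of Corollary 5.2, a prescribed relative error is reached with $hk^{(2p+1)/(2p)}$ small and $O(k\log k)$ iterations. For the Helmholtz variant in Proposition 5.4, $hk$ small is enough.

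### 7.2 Discussion in the context of other work

**Escape functions.** The closest analytical precedent is the work of Morawetz, Ralston, and Strauss [MRS], who used escape functions and pseudodifferential multipliers for the Dirichlet problem. Miller [Mi] related escape functions to the geometric control condition, and showed that first-order multipliers do not capture that condition in general. The Hahn–Banach argument in Lemma 3.3 follows an idea of Sullivan [Su].

**Resolvent estimates.** Nontrapping estimates for smooth scalar problems are classical [MRS, MeSj, BLR]; see [BSW] for the impedance problem and [Mx] for the exterior Maxwell problem. Our contribution is the local coercivity inequality, which is a stronger statement.

**Borrowed tools.** The sum-of-squares representation in Lemma 3.5 is a variant of those in [Re, FF]. The width $k^{-2/3}$ is the classical Airy scale, and Rellich multipliers varying on this scale were used for Neumann eigenfunctions in [CT]. The operator $W_\phi$ is a time filter of the kind used in the WaveHoltz iteration [AGR].

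**Modified test functions.** Forms $a(u,Tv)$ are the subject of $T$-coercivity [Ci], where $T$ is built from eigenfunctions and is nonlocal. Pollution-free methods with mesh-dependent test functions are known [GP]. Proposition 5.4 adds coercivity to that construction, and with it Theorem 6.1.

### 7.3 Concluding remarks

Four limitations remain.

1. The escape function comes from a duality argument, so the order of $Q$ and the constants are not explicit.
2. Apart from problem (S), the boundary and coefficients must be smooth. The Maxwell system is treated only in vacuum.
3. Evaluating $T$ on a basis function requires solving local problems to the accuracy in Remark 6.2. We have not analysed the cost of doing so, and we report no computations.
4. The bound on the number of iterations still grows linearly in $k$.
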